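# The best stability exponent of parametric continuous-time linear fractional programming problems is not computable

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a continuous-time linear fractional programming problem on $[0,T]$ with constant nonnegative matrices $B,K$ and bounded measurable data. The known bound on optimal dual solutions grows like $\exp(\nu T/\sigma)$, where $\sigma$ is the least positive entry of $B$ and $\nu$ is the largest column sum of $K$. The same factor controls the optimal value when the data are altered on a set of small measure. We determine how far this exponent can be lowered, uniformly over normalized data. For rational matrices with $\nu=\sigma=1$, the best exponents are exactly the upper semicomputable numbers in $[0,1]$. Moreover, for each $\epsilon\in(0,1)$ there is a fixed zero-one matrix $B$ for which no algorithm, given $K$, distinguishes polynomial growth from an exponent of at least $(1-\epsilon)\nu/\sigma$.

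**MSC:** 90C31; 90C32; 03D78

**Keywords:** continuous-time linear fractional programming; parametric formulation; Levinson's bound; upper semicomputable numbers

## 1 Introduction

Continuous-time linear programming grew out of Bellman's bottleneck problem [1]. Tyndall [2] proved a duality theorem for constant matrices, Levinson [3] let the matrices vary in time, and Hanson and Mond [4] and Grinold [5] admitted bounded measurable data. A basic tool of the theory is Levinson's a priori bound on dual solutions. For constant nonnegative matrices it is proportional to $\exp(\nu T/\sigma)$, where
$$\sigma=\min\{B_{ij}:B_{ij}>0\},\qquad \nu=\max_j\sum_iK_{ij}.$$

Wen and Wu [6] carried this bound over to linear fractional objectives. Wu [7] then introduced a parametric formulation, in which the data are altered on sets of measure $O(\epsilon)$. He used the bound to obtain subsequential convergence of the optimal values, and deduced strong duality for measurable data under a smallness condition. Standard arguments remove that condition and give the rate $O(\epsilon\exp(\nu T/\sigma))$ (Theorem 2.1). This leaves the question of how far the exponential factor can be reduced.

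For normalized data (Definition 3.1), we show that the dual bound and the parametric estimate have the same best exponent $\Lambda(B,K)$. We then prove two results for rational matrices with $\nu=\sigma=1$.

- The values of $\Lambda$ are exactly the numbers in $[0,1]$ that are *upper semicomputable*, that is, infima of computable sequences of rationals.
- Polynomial growth cannot be algorithmically distinguished from $\Lambda\ge1-\epsilon$. This holds for a fixed $B$ depending on $\epsilon$, and with primal feasible solutions bounded independently of $T$.

Thus every computable replacement for Levinson's exponent saves less than one percent on some pair whose true exponent is zero.

The closest earlier results that we know are the following. Hladík [8] proved that a worst-case sensitivity measure of finite linear programs is NP-hard to compute. Blondel *et al.* [9] proved that stability of saturated linear systems is undecidable. Shevchenko, Liu and Liu [10] proved that nonpositivity of the Lyapunov exponent of a continuous-time switched linear system is undecidable, which is a threshold statement without a gap. Our characterization is modeled on that of Hochman and Meyerovitch [11] for entropies of multidimensional shifts.

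Section 4 adapts known devices: affine encodings of stacks [9], Bennett's history record [12], the recursive restarts of Hooper [13] and of Kari and Ollinger [14], and piecewise constant derivative systems [15]. The main new step is to force this nonconvex dynamics, up to a polynomial factor, on the dual solutions of a linear problem with nonnegative matrices, while giving up almost none of the rate $\nu/\sigma$.

Section 2 treats duality, and Section 3 expresses $\Lambda$ through a differential inclusion. Sections 4 and 5 contain the construction. The main theorems are proved in Section 6.

## 2 Continuous-time linear fractional programming problems

Throughout, $B$ and $K$ are nonnegative $p\times q$ matrices, $B$ has no zero column, and $K\ne0$. We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ for the sum norm, $\mu$ for Lebesgue measure, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,T]$. Put
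$$\mathcal A\mathbf x(t)=B\mathbf x(t)-\int_0^tK\mathbf x(s)\,ds,\qquad \mathcal A^*\mathbf z(t)=B^\top\mathbf z(t)-\int_t^TK^\top\mathbf z(s)\,ds.$$
The problems studied in [7] are
$$\text{(CLFP)}\qquad\max\ \frac{f_0+\langle\mathbf f,\mathbf x\rangle}{h_0+\langle\mathbf h,\mathbf x\rangle}\quad\text{subject to}\quad\mathcal A\mathbf x\le\mathbf g,\quad\mathbf x\ge\mathbf 0,$$
$$\text{(DCLFP)}\qquad\min\ \beta\quad\text{subject to}\quad\mathcal A^*\mathbf z+\beta\mathbf h\ge\mathbf f,\quad\langle\mathbf g,\mathbf z\rangle\le\beta h_0-f_0,\quad\mathbf z\ge\mathbf 0.$$
Here $\mathbf x,\mathbf z\in L^2$, $f_0\ge0$, $h_0>0$, and $\mathbf f,\mathbf g,\mathbf h$ are bounded and measurable with $\mathbf g,\mathbf h\ge\mathbf 0$. We impose constraints almost everywhere. To make them hold everywhere, take $\mathbf x=\mathbf 0$ and $\mathbf z$ large on the exceptional set.

Adding the primal constraints gives
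$$\sigma|\mathbf x(t)|_1\le|\mathbf g(t)|_1+\nu\int_0^t|\mathbf x(s)|_1\,ds.\tag{1}$$

For $\mathbf c\in\mathbb R^q$, let $\operatorname{Min}(\mathbf c)$ be the set of minimal points of $\{\mathbf z\ge\mathbf 0:B^\top\mathbf z\ge\mathbf c\}$. A point of this polyhedron is minimal exactly when each of its positive components occurs, with a positive coefficient, in a constraint that holds with equality. Call $\mathbf z\in L^2$ *tight for* $\mathbf d$ if
$$\mathbf z(t)\in\operatorname{Min}\Big(\mathbf d(t)+\int_t^TK^\top\mathbf z(s)\,ds\Big)\quad\text{a.e.}$$
Tightness implies
$$\sigma|\mathbf z(t)|\le|\mathbf d(t)^+|+\nu\Big|\int_t^T\mathbf z(s)\,ds\Big|.\tag{2}$$

The equality in the next lemma is classical [3–5]. We include a proof because we need tightness.

**Lemma 2.1** *For bounded measurable $\mathbf d$ and $\mathbf g\ge\mathbf 0$,*
$$\max\{\langle\mathbf d,\mathbf x\rangle:\mathbf x\ge\mathbf 0,\ \mathcal A\mathbf x\le\mathbf g\}=\min\{\langle\mathbf g,\mathbf z\rangle:\mathbf z\ge\mathbf 0,\ \mathcal A^*\mathbf z\ge\mathbf d\},$$
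*and some minimizer is tight for $\mathbf d$.*

*Proof* By (1) and Gronwall's inequality, the primal feasible sets are uniformly bounded in $L^2$ when $\mathbf g$ ranges over a bounded subset of $L^2$. Weak compactness shows that the maximum is attained, and that the value $v(\mathbf g)$ is a proper concave upper semicontinuous function on $L^2$. The quantity $\sup_{\mathbf u}(v(\mathbf u)-\langle\mathbf u,\mathbf z\rangle)$ is $0$ if $\mathbf z$ is dual feasible and $+\infty$ otherwise. By the Fenchel–Moreau theorem, $v(\mathbf g)$ equals the dual infimum.

Every dual feasible $\mathbf z$ dominates a tight function. Indeed, minimize $\int|\mathbf z'|_1$ over the weakly compact set of feasible $\mathbf z'\le\mathbf z$. If a minimizer were not tight, then on a set of positive measure some component, and the slacks of all constraints containing it, would be bounded away from zero. Since $K\ge0$, we could lower that component there and remain feasible.

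Tight functions are uniformly bounded by (2). Hence a tight minimizing sequence has a weak cluster point. This point is optimal and dominates a tight minimizer. □

**Theorem 2.1** (Strong duality and parametric estimate) *Problems (CLFP) and (DCLFP) attain a common optimal value $\beta^*\ge0$, and some dual optimal solution is tight for $\mathbf f-\beta^*\mathbf h$.*

*Suppose that $\mathbf f,\mathbf g$ are changed to $\mathbf f',\mathbf g'$ on a set $\Omega$, with $\mathbf g'\ge\mathbf 0$, $|\mathbf f|,|\mathbf f'|\le\tau$ and $|\mathbf g|,|\mathbf g'|\le\zeta$. Then the new optimal value $\beta'$ satisfies*
$$|\beta'-\beta^*|\le\frac{3p\tau\zeta}{\sigma h_0}\,e^{\nu T/\sigma}\mu(\Omega).\tag{3}$$

*Proof* The primal objective is weakly continuous on a weakly compact set containing $\mathbf 0$, so it attains a maximum $\beta^*\ge0$. As in Dinkelbach [16], the maximum of $\langle\mathbf f-\beta^*\mathbf h,\mathbf x\rangle$ is then $\beta^*h_0-f_0$. Lemma 2.1 provides a tight $\mathbf z$ for which $(\mathbf z,\beta^*)$ is dual feasible.

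Let $(\mathbf z,\beta)$ be any dual feasible pair, and let $\mathbf x'$ be optimal for the changed data. Then
$$(\beta'-\beta)(h_0+\langle\mathbf h,\mathbf x'\rangle)=f_0-\beta h_0+\langle\mathbf f'-\beta\mathbf h,\mathbf x'\rangle\le\langle\mathbf f'-\mathbf f,\mathbf x'\rangle+\langle\mathbf g'-\mathbf g,\mathbf z\rangle.\tag{4}$$
For unchanged data this is weak duality, which proves the first assertion.

By (1) and (2), we have $|\mathbf x'|_1\le(p\zeta/\sigma)e^{\nu T/\sigma}$ and, for the tight solution, $|\mathbf z|_1\le(p\tau/\sigma)e^{\nu T/\sigma}$. Now (4) and symmetry give (3). □

## 3 The stability exponent of the parametric formulation

**Definition 3.1** An instance is *normalized* if $h_0\ge1$ and $|\mathbf f|,|\mathbf g|,|\beta^*\mathbf h|\le1$ on $[0,T]$. For fixed $B,K$:

- $E(T)$ is the least constant such that $|\beta'-\beta^*|\le E(T)\mu(\Omega)$ for any two normalized instances that differ only in the values of $\mathbf f,\mathbf g$ on $\Omega$;
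- $Z(T)$ is the infimum of the constants $c$ such that every normalized instance has an optimal dual solution with $|\mathbf z|\le c$ a.e.

Every instance can be normalized by rescaling $\mathbf x$, the numerator and the denominator.

A *path* is a Lipschitz function $\pi:[0,T]\to\mathbb R^p$ satisfying
$$\pi(0)=\mathbf 0,\qquad\dot\pi(t)\in\operatorname{Min}\big(\mathbf d(t)+K^\top\pi(t)\big)\quad\text{a.e.}\tag{5}$$
for a measurable *forcing term* with $|\mathbf d|\le1$. Let $R(T)$ be the supremum of $|\pi(T)|$ over all paths, and put $G(T)=1+\nu R(T)$.

Tight functions correspond to solutions of (5) through $\pi(t)=\int_{T-t}^T\mathbf z$. By homogeneity, allowing $|\mathbf d|\le a$ multiplies $R$ by $a$. The function $R$ is positive for $T>0$, as $\mathbf d=\mathbf 1$ shows. It is nondecreasing, because a path may wait at $\mathbf 0$. Furthermore,
$$G(T)\le e^{\nu T/\sigma},\qquad G(T_1+T_2)\le G(T_1)G(T_2).\tag{6}$$
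The first inequality follows from (2). For the second, observe that $\pi(T_1+\cdot)-\pi(T_1)$ solves (5) with a forcing term bounded by $G(T_1)$.

**Proposition 3.1** *Let $b$ be the largest row sum of $B$. Then*
$$\frac{\sigma R(T)}{2bT}\le E(T)\le\frac{4p}{\sigma}G(T),\qquad\frac{\sigma R(T)}{2pbT}\le Z(T)\le\frac2\sigma G(T).$$

*Proof* A normalized instance has $|\mathbf f-\beta^*\mathbf h|\le2$, so a tight dual solution satisfies $|\mathbf z|\le2G(T)/\sigma$ by (2). Lemma 2.1 with $\mathbf d=\mathbf 1$ gives $\int_0^T|\mathbf x|_1\le pR(T)$ for every feasible $\mathbf x$. Hence $|\mathbf x|_1\le pG(T)/\sigma$ by (1). Together with (4), these estimates give both upper bounds.

For the lower bounds, take a path $\pi$ with forcing term $\mathbf d$. Put
$$\mathbf z(t)=\dot\pi(T-t),\quad\mathbf f(t)=\mathbf d(T-t),\quad\mathbf h=\mathbf 0,\quad f_0=0,\quad h_0=1.$$
There are arbitrarily short intervals $\Omega$ with $\int_\Omega|\mathbf z|_1\ge\mu(\Omega)|\pi(T)|/T$. Let $\sigma a$ be the largest row sum of $K$, and let $\varphi\ge0$ solve
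$$\varphi(t)=1_\Omega(t)+a\int_0^t\varphi(s)\,ds.$$
For short $\Omega$ we have $\varphi\le2$.

Set $x_j(t)=\varphi(t)/(2b)$ if $(\mathcal A^*\mathbf z)_j(t)=f_j(t)$, and $x_j(t)=0$ otherwise. Set $\mathbf g=(\mathcal A\mathbf x)^+$. Then $|\mathbf g|\le1$ and $\mathbf x$ is feasible. Wherever $z_i(t)>0$, tightness gives
$$(\mathcal A\mathbf x)_i(t)\ge\frac{\sigma}{2b}\Big(\varphi(t)-a\int_0^t\varphi\Big)=\frac\sigma{2b}1_\Omega(t).$$
Therefore $\langle\mathbf f,\mathbf x\rangle=\langle\mathbf z,\mathcal A\mathbf x\rangle=\langle\mathbf z,\mathbf g\rangle$, and this number is $\beta^*$.

Now replace $\mathbf g$ by $\mathbf 0$ on $\Omega$. Weak duality yields
$$\beta^*-\beta'\ge\int_\Omega\mathbf g^\top\mathbf z\ge\frac{\sigma|\pi(T)|}{2bT}\mu(\Omega).$$
This proves the lower bound on $E$. By (4) with the instances exchanged, every optimal dual solution $\mathbf z'$ of the changed instance satisfies $\beta^*-\beta'\le p\mu(\Omega)\|\mathbf z'\|_\infty$. This proves the lower bound on $Z$. □

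The lower bounds use only linear objectives. By Lusin's theorem and (3), the lower bound on $E$ persists if the changed data must be continuous, as in [7].

By (6), Fekete's lemma and Proposition 3.1, we may define the *stability exponent*
$$\Lambda(B,K)=\lim_{T\to\infty}\frac{\log E(T)}T=\lim_{T\to\infty}\frac{\log Z(T)}T=\lim_{T\to\infty}\frac{\log R(T)}T=\inf_{T>0}\frac{\log G(T)}T.\tag{7}$$
It lies in $[0,\nu/\sigma]$.

**Proposition 3.2** *If $B$ and $K$ are rational, then $\Lambda(B,K)$ is upper semicomputable.*

*Proof* For a positive integer $T$, compute an integer $N\ge3(\nu/\sigma)e^{\nu T/\sigma}$. Let $\widetilde R(T)$ be the supremum of $|\pi_{NT}|$ over all sequences with
$$\pi_0=\mathbf 0,\qquad N(\pi_{n+1}-\pi_n)\in\operatorname{conv}\bigcup_{|\mathbf d|\le2}\operatorname{Min}(\mathbf d+K^\top\pi_n).$$
By Gronwall's inequality, all velocities occurring here or in a path are bounded by $2e^{\nu T/\sigma}/\sigma$. At such speeds, $K^\top\pi$ changes by at most $1$ in time $1/N$.

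Sampling a path therefore gives one of these sequences. Conversely, using the velocities in each convex combination one after another turns a sequence into a solution of (5) with $|\mathbf d|\le3$. Thus $R\le\widetilde R\le3R$, and
$$\Lambda=\inf_{T=1,2,\dots}T^{-1}\log(1+\nu\widetilde R(T)).$$
By Carathéodory's theorem, $\widetilde R(T)$ is the supremum of an effectively given bounded semialgebraic set. Tarski's decision procedure [17] computes it to any accuracy. □

## 4 Polyhedral dynamics associated with a program

A *program* $\Pi$ is a Turing machine without input that may print rationals in $[0,1]$ as it runs. Let $\theta_\Pi$ be the infimum of the set consisting of $1$ and the printed numbers. Put $\Theta_\Pi=\emptyset$ if $\Pi$ halts, and $\Theta_\Pi=[0,\theta_\Pi]$ otherwise.

**Lemma 4.1** *From $\Pi$ one can compute a partial map $\Gamma$ of a cube $[0,1]^\kappa$ into itself with the following properties.*

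(i) *Its graph is a finite union of rational polytopes. The dimension $\kappa$ and the numbers of polytopes and defining inequalities do not depend on $\Pi$.*

(ii) *It preserves the first coordinate. It has an infinite orbit with first coordinate $\theta$ if and only if $\theta\in\Theta_\Pi$.*

*Proof* Represent a stack over $\{0,\dots,n-1\}$ by a number $y\in[0,1]$, with $y\mapsto(y+2a)/(2n)$ as the operation of pushing $a$. These maps have disjoint closed images. Thus every $y$ spells a unique maximal word, finite or infinite. Reading a symbol is an interval test, and popping it is affine.

*A reversible simulation.* Fix a deterministic universal stack machine, with its control state stored on a separate stack and with two further registers $\theta,o\in[0,1]$. At stage $n$ it simulates $n$ steps of $\Pi$, and stops if $\Pi$ has halted. Otherwise it rounds the minimum of $1$ and the numbers printed so far up to a multiple $a_n$ of $2^{-n}$.

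If $a_n<1$, it applies $o\mapsto(o+c)/2$ for the $n$ binary digits $c$ of $a_n$, least significant first. This leaves $o\in[a_n,a_n+2^{-n}]$. It then continues only if $\theta\le o$.

Let every instruction also push its own name on a history stack. The instructions are then injective affine maps on polytopes, with disjoint domains and disjoint images. They define an injective partial map $\Phi$.

Let $\iota$ be the injective affine map that pushes bottom markers, the input $\Pi$ and the initial state. The machine never looks below these markers, and only $\iota$ depends on $\Pi$. For points $v$ with a given first coordinate $\theta$, there are two cases:

- if $\theta\in\Theta_\Pi$, then $\Phi^n\iota v$ is defined for all $n$ and $v$;
- otherwise there is $N$ such that $\Phi^N\iota v$ is undefined for all $v$.

*Recursive restarts.* We must also control orbits that do not start at a point $\iota v$. Add a bit $\uparrow,\downarrow$ and two stacks over $\{1,\mathsf a,\mathsf b\}$. Write $\mathsf m$ for either of the markers $\mathsf a,\mathsf b$, and $\#\eta$ for the number of leading ones of a stack $\eta$. Define $\Gamma$ by the following rules, wherever their right sides are defined:
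$$\begin{array}{ll}
1.&(\uparrow,1\xi,\eta,v)\mapsto(\uparrow,\eta,\mathsf a1\xi,\iota v),\\
2.&(\uparrow,\mathsf m\xi,\eta,v)\mapsto(\downarrow,\mathsf m\xi,\eta,v),\\
3.&(\downarrow,\xi,1\eta,v)\mapsto(\uparrow,\eta,\mathsf b1\xi,\iota\Phi^{-1}v),\\
4.&(\downarrow,\eta,\mathsf a1\xi,\iota v)\mapsto(\uparrow,\xi,1\eta,\Phi v),\\
5.&(\downarrow,\eta,\mathsf b1\xi,\iota v)\mapsto(\downarrow,1\xi,\eta,v).
\end{array}$$
Property (i) holds, and $\theta$, which we still list as the first coordinate, is preserved.

Write $y\Rightarrow y'$ if the orbit of $y$ is finite or passes through $y'$. If $y'$ is undefined, this means that the orbit is finite. For $\#\eta<\infty$ we claim that
$$\begin{array}{ll}
\text{(F)}&(\uparrow,1\xi,\eta,v)\Rightarrow(\uparrow,\xi,1\eta,\Phi v),\\
\text{(B)}&(\downarrow,\xi,1\eta,v)\Rightarrow(\downarrow,1\xi,\eta,\Phi^{-1}v),\\
\text{(C)}&(\uparrow,\eta,\mathsf m\xi,\iota v)\Rightarrow(\downarrow,\eta,\mathsf m\xi,\iota v).
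\end{array}$$
Use induction on $n=\#\eta$. Statement (C) consists of $n$ earlier cases of (F), rule 2, and $n$ earlier cases of (B). Then (F) consists of rule 1, (C) and rule 4, while (B) consists of rule 3, (C) and rule 5.

Suppose $\theta\in\Theta_\Pi$. The same induction shows that the right side is actually reached, provided that it is defined and the leading ones of $\eta$ are followed by a marker. Hence $(\uparrow,1^\infty,\mathsf a^\infty,\iota v)$ has an infinite orbit.

Suppose $\theta\notin\Theta_\Pi$. By (F), the orbit of $(\uparrow,\eta,\mathsf m\xi,\iota v)$ is finite whenever $\#\eta\ge N$. Rules 1–3 therefore show that, along an infinite orbit, the second stack never has more than $N$ leading ones.

From any point of such an orbit, finitely many uses of (F), rule 2 and (B) lead to a point $(\downarrow,\xi,\eta,v)$ with $\#\eta=0$. These moves preserve the total number of leading ones on the two stacks. The next move is rule 4 or 5. It makes $1\xi$ or $\xi$ the second stack, so the total was at most $N$. It also increases the total by at least one. Repeating this argument gives a contradiction. □

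We next pass to a continuous parameter $u>0$ and a state $X=(Q,U,V)\in\mathbb R^2\times\mathbb R^\kappa\times\mathbb R^\kappa$. A *mode* $m$ consists of a constant velocity $\omega_m$ and a *guard*, which is a system $\ell(X,u)\le0$, $\ell\in\mathcal L_m$, of rational homogeneous linear inequalities.

Let $\mathbf e_0,\dots,\mathbf e_3$ be $(1,0),(0,1),(-1,0),(0,-1)$, with indices modulo $4$. In every mode of *phase* $i$, the velocity of the clock $Q$ is $2\mathbf e_{i+1}-\mathbf e_i$, and the guard requires $Q$ to lie on the segment $[u\mathbf e_i,u\mathbf e_{i+1}]$. On this segment, put $\varrho=Q^\top(\mathbf e_i+\mathbf e_{i+1}/2)>0$. The modes are as follows.

- Phase 0 has one mode for each velocity with $U'=0$ and $V'\in\{-8,8\}^\kappa$.
- Phase 1 has one mode for each polytope in the graph of $\Gamma$. Here $U'=V'=0$, and the guard also requires $(U/\varrho,V/(4\varrho))$ to lie in that polytope.
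- Phases 2 and 3 are defined like phases 0 and 1, with $U$ and $V$ exchanged.

The number $M$ of modes and the sizes of the lists $\mathcal L_m$ do not depend on $\Pi$.

A *motion* is a Lipschitz function $X(u)$ with $X'=\sum_m\chi_m\omega_m$, where the measurable weights $\chi_m\ge0$ sum to $1$, and the guard of $m$ holds a.e. on $\{\chi_m>0\}$. Put $\psi_m(X)=U_1/8$ for modes of phase 1 and $\psi_m=0$ for the others. Given $\alpha,\delta>0$, define the *duration* of a motion over an interval $I$ to be
$$\int_I\sum_m\frac{\chi_m(u)\,du}{\alpha u+\delta\psi_m(X(u))^+},$$
and put
$$L(\theta)=\frac{3\log2}{\alpha}+\int_1^2\frac{du}{\alpha u+\delta\theta/8}.\tag{8}$$

**Lemma 4.2**

(i) *Every motion on $(0,\infty)$ has duration $L(\theta)$ over $[1,16]$ for some $\theta\in\Theta_\Pi$.*

(ii) *For each $\theta\in\Theta_\Pi$ there is a motion on $[1,\infty)$ that uses one mode at a time and has duration $L(\theta)$ over every interval $[16^n,16^{n+1}]$, $n\ge0$. Its current mode satisfies $0\le\psi_m(X(u))\le u$.*

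*Proof* In an open quadrant, the clock has the constant velocity of the corresponding phase. Near the half-axis through $\mathbf e_i$, only phases $i-1$ and $i$ are available, and both give $\mathbf e_{i+1}^\top Q'\ge1$. Thus the clock crosses each half-axis immediately. It follows that the phases occur cyclically, on intervals $[\varrho,2\varrho]$ where
$$Q(u)=(2\varrho-u)\mathbf e_i+2(u-\varrho)\mathbf e_{i+1}.$$

On an interval of phase 1, the guard gives $V/(4\varrho)=\Gamma(U/\varrho)$. The next interval of phase 3 starts at $4\varrho$ with the same $V$, and performs the next check with $U$ and $V$ exchanged. Successive checks therefore form an infinite orbit of $\Gamma$. Let $\theta\in\Theta_\Pi$ be its first coordinate.

The duration element is $du/(\alpha u+\delta\theta\varrho/8)$ in phase 1 and $du/(\alpha u)$ elsewhere. It is invariant under $u\mapsto16u$, and its integral over a full cycle is $L(\theta)$. This proves (i).

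For (ii), take an infinite orbit $(y_n)$ with first coordinate $\theta$, and start from $X(1)=(\mathbf e_1,y_0,4y_1)$. After a check beginning at $\varrho$, one register must move from $\varrho y_n$ to $16\varrho y_{n+2}$ while $u$ runs through $[2\varrho,4\varrho]$. The required mean velocity lies in $[-8,8]^\kappa$, so it is obtained by using the available modes one after another. □

## 5 Construction of the matrices

Choose a positive integer $k$, put $\delta=1/k$, and choose a rational $\alpha$ with
$$2M\delta\le\alpha\le1-4\delta.\tag{9}$$
Rescale the guard forms so that $|\ell(\omega_m,1)|\le1$ for every form $\ell$ and every mode $m$.

We define $B$ and $K$ by listing the inequalities $B^\top\dot\pi\ge K^\top\pi$. The vector $\pi$ has components $w,P_1,\dots,P_k,Y_1,\dots,Y_M$, and $2M$ further components whose derivatives are denoted by $r_m,s_m$. Use the abbreviations
$$P_0=w,\qquad S=\sum_mY_m,\qquad X=\sum_mY_m\omega_m.$$
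For each mode $m$, the inequalities are
$$\begin{array}{lll}
\text{(a)}&\dot w+r_m+s_m\ge w,\\
\text{(b)}&\dot Y_m+r_m+s_m\ge w,\\
\text{(c)}&\dot P_i+s_m\ge(1-\delta)P_{i-1}&(1\le i\le k),\\
\text{(d)}&r_m\ge\delta w,\qquad r_m\ge\delta P_k,\qquad r_m\ge\delta S,\\
\text{(e)}&r_m\ge\delta\big(S+\ell(X,S)\big)&(\ell\in\mathcal L_m),\\
\text{(f)}&s_m\ge(1-2\delta-\alpha)w+\delta\big(S-\psi_m(X)\big).
\end{array}$$
Along a path, a forcing term in $[-1,1]$ is added to each right side.

As linear forms in $Y$, both $S+\ell(X,S)$ and $S-\psi_m(X)$ have coefficients in $[0,2]$. By (9), $K$ is nonnegative and rational, with $\nu=1$. The matrix $B$ is a zero-one matrix depending only on $k$, so $\sigma=1$.

Every column of $B$ has a one in a row belonging to some $r_m$ or $s_m$, and these rows of $K$ vanish. Consequently, for every $T$, each primal feasible solution satisfies
$$|\mathbf x(t)|\le|\mathbf g(t)|\quad\text{a.e.}\tag{10}$$

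The construction works as follows. The variable $w$ can grow only while (a) is an equality for some mode, and then (b) moves $X$ in the direction of that mode. Violating its guard raises $r_m$, which makes the $P_i$ gain on $w$. This lead is amplified faster than $w$ can grow, until (d) stops $w$.

**Lemma 5.1** *If $\Pi$ does not halt, then $\Lambda(B,K)\ge\log16/L(\theta_\Pi)$.*

*Proof* Let $X^\circ$ be the motion of Lemma 4.2(ii) for $\theta_\Pi$. Traverse it with $u(0)=1$ and $\dot u=\alpha u+\delta\psi_m(X^\circ(u))$, where $m$ is the current mode. Then $u(nL(\theta_\Pi))=16^n$.

Put $w=P_i=u-1$. Let $\dot Y_m=\dot u$ for the current mode and $\dot Y_{m'}=0$ for the others. Thus $S=u-1$ and $X=X^\circ(u)-X^\circ(1)$. As the constant forcing term of each inequality, take the value of its right side at $w=P_i=S=1$, $X=X^\circ(1)$.

For the current mode, put
$$r_m=\delta u,\qquad s_m=(1-\delta)u-\dot u>0.$$
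Then (e) holds by the guard, and all other inequalities of this mode are equalities. For every other mode, take the least $s_{m'}\ge0$ satisfying (c) and (f), and then the least $r_{m'}\ge0$ satisfying the remaining inequalities.

This is a solution of (5). Multiplying it by a fixed positive constant makes the forcing term at most $1$ in norm. The assertion follows from (7). □

For the converse, put $H=(1+T)^{k+1}$. Given a path, let $t(u)$ be the first time at which $w=u$.

**Lemma 5.2** *Suppose that paths on $[0,T_n]$ and numbers $W_n$ satisfy $W_n/H_n\to\infty$ and $w_n(T_n)/W_n\to\infty$. Then $\Pi$ does not halt, and*
$$\liminf_{n\to\infty}\big(t_n(16W_n)-t_n(W_n)\big)\ge L(\theta_\Pi).$$

*Proof* We first study a single path. All its components are nonnegative and nondecreasing. The constants $C$ depend only on $k$ and $M$.

*Step 1: consequences of tightness.* Let $J$ be a Borel set on which (5) holds and $\dot w>0$, with $\dot w=0$ a.e. outside $J$. For $t\in J$, let $m=m(t)$ be the first mode for which (a) is an equality. Put
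$$\gamma=r_m-\delta w+1\quad\text{on }J,\qquad D_i=P_i-w\quad\text{on }[0,T].$$
On $J$, inequalities (d) and (e) give
$$\gamma\ge\delta\max\{0,\ D_k,\ S-w,\ S-w+\ell(X,S)\}\qquad(\ell\in\mathcal L_m).\tag{11}$$
Subtracting the equality (a) from (b) and (c) gives
$$\dot Y_m\ge\dot w-2,\qquad\dot D_i\ge(1-\delta)D_{i-1}+\gamma-3.\tag{12}$$
Combining it with (d) and (f) gives
$$\dot w\le(\alpha+\delta)w-\delta\big(S-\psi_m(X)\big)+3.\tag{13}$$
In particular, $\dot w\le(1-2\delta)w$ when $w\ge3k$.

*Step 2: the $P_i$ are of order $w$ while much growth remains.* On $J$ we have $r_m,s_m\le w+1$, and hence
$$\delta P_k\le w+2,\qquad(1-\delta)P_{i-1}\le\dot P_i+w+2.$$
If $3k\le u\le w(T)/2$, then $J\cap[t(u),t(2u)]$ has measure at least $\log2$, since $\dot w\le w$ there. Averaging over this set and using monotonicity, we obtain
$$\delta P_k(t(u))\le2u+2,\qquad(1-\delta)P_{i-1}(t(u))\le\frac{P_i(t(2u))}{\log2}+2u+2.$$
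Put $W^*=2^{-k}w(T)$ and assume $W^*\ge3k$. Downward induction on $i$ gives
$$P_i(t(W^*))\le CW^*\qquad(1\le i\le k).\tag{14}$$

*Step 3: the excess $\gamma$ is small on average.* Outside $J$ we have $\dot D_i\ge0$ a.e. Since $D_0=0$ and $\gamma\ge0$, induction in (12) gives $D_i\ge-C(1+T)^i$. Choose $C_0$ so that
$$D=\sum_{i=1}^kD_i+C_0(1+T)^k\ge0.$$
By (11), $(k-1)\gamma\ge(1-\delta)D_k$. Summing (12) therefore yields
$$\dot D\ge(1-\delta)D+\gamma-C(1+T)^k\quad\text{on }J.$$
Since $(1+\delta)(1-2\delta)\le1-\delta$, it follows that, where $w\ge3k$,
$$\frac d{dt}\big(Dw^{-1-\delta}\big)\ge\big(\gamma-C(1+T)^k\big)w^{-1-\delta}\quad\text{on }J.$$
This derivative is nonnegative a.e. outside $J$.

Integrate from $t(u_0)$ to $t(W^*)$, where $3k\le u_0\le W^*$, and use (14). The measure $\dot w\,dt$ is the image of $du$ under $u\mapsto t(u)$, and $\dot w\le w$. Thus
$$\int_{u_0}^{W^*}\frac{\gamma(t(u))}{u^{2+\delta}}\,du\le C(W^*)^{-\delta}+CHu_0^{-1-\delta}.\tag{15}$$

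*Step 4: an approximate motion.* Let $\bar Y_m(t)$ be the integral of $\dot w$ over the times in $J\cap[0,t]$ at which the selected mode is $m$. Put $\bar X=\sum_m\bar Y_m\omega_m$. Then $\sum_m\bar Y_m=w$, and (12) gives $Y_m\ge\bar Y_m-2T$. By (11), on $J$ we have
$$\sum_m|Y_m-\bar Y_m|\le S-w+4MT\le k\gamma+4MT,$$
and $\ell(X,S)\le k\gamma+2MT$ for $\ell\in\mathcal L_{m(t)}$. Therefore
$$\ell(\bar X,w)\le2k\gamma+6MT\qquad(\ell\in\mathcal L_{m(t)}).\tag{16}$$
Since $S-\psi_m(X)$ has coefficients in $[0,2]$, inequality (13) also gives
$$\dot w\le\alpha w+\delta\psi_{m(t)}(\bar X)+C(1+T)\quad\text{on }J.\tag{17}$$

*Step 5: passage to the limit.* Pass to a subsequence realizing the lower limit in the statement. Let $\chi_{n,m}(v)$ indicate that the selected mode at time $t_n(W_nv)$ is $m$. These weights sum to $1$ a.e. on intervals that exhaust $(0,\infty)$, and
$$X_n(v):=\frac{\bar X_n(t_n(W_nv))}{W_n}=\int_0^v\sum_m\chi_{n,m}\omega_m.$$
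Along a further subsequence, $\chi_{n,m}\to\chi_m$ weak-star in $L^\infty$ on bounded intervals. Then $X_n\to X_\infty$ locally uniformly, with $X_\infty'=\sum_m\chi_m\omega_m$.

For $0<v_0<v_1$ and large $n$, (15) gives
$$\int_{v_0}^{v_1}\frac{\gamma_n(t_n(W_nv))}{W_n}\,\frac{dv}{v^{2+\delta}}\le C\Big(\frac{W_n}{w_n(T_n)}\Big)^\delta+\frac{CH_n}{v_0^{1+\delta}W_n}\longrightarrow0.$$
By (16), it follows that $\int_{v_0}^{v_1}\chi_m\,\ell(X_\infty,v)^+dv=0$ for all $\ell\in\mathcal L_m$. Hence $X_\infty$ is a motion on $(0,\infty)$. By Lemma 4.2(i), $\Theta_\Pi\ne\emptyset$, so $\Pi$ does not halt.

Finally, (17) gives
$$t_n(16W_n)-t_n(W_n)\ge\int_{W_n}^{16W_n}\frac{du}{\dot w_n(t_n(u))}\ge\int_1^{16}\sum_m\frac{\chi_{n,m}(v)\,dv}{\alpha v+\delta\psi_m(X_n(v))^++C(1+T_n)/W_n}.$$
The right side tends to the duration of $X_\infty$ over $[1,16]$. This equals $L(\theta)$ for some $\theta\le\theta_\Pi$, and $L$ is decreasing. □

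**Proposition 5.1** *If $\Pi$ halts, then $E(T)$ and $Z(T)$ are $O(T^{2k+2})$ as $T\to\infty$. Otherwise,*
$$\Lambda(B,K)=\frac{\log16}{L(\theta_\Pi)}.$$

*Proof* Along a path, tightness gives
$$\dot Y_m\le w+1,\qquad\dot P_i\le P_{i-1}+1,\qquad r_m,s_m\le1+\max\{w,|P|,|Y|\}.$$
Hence $|\pi(T)|\le H(1+w(T))$, and it suffices to bound $w(T)$.

Suppose $\Pi$ halts. If $w(T)/H$ were unbounded over all paths and horizons, then $W_n=(H_nw_n(T_n))^{1/2}$ would contradict Lemma 5.2. Thus $R(T)=O(H^2)$, and Proposition 3.1 applies.

Suppose $\Pi$ does not halt, and let $0<L'<L(\theta_\Pi)$. By Lemma 5.2 there is $A\ge16$, independent of the path and of $T$, such that
$$t(16W)-t(W)\ge L'\qquad\text{whenever }AH\le W\le w(T)/A.$$
At most $T/L'$ of the numbers $W=16^jAH$, $j\ge0$, can lie in this range. Therefore $w(T)\le A^2H\,16^{T/L'}$, and $\Lambda\le\log16/L'$. Let $L'\to L(\theta_\Pi)$ and use Lemma 5.1. □

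## 6 The possible values of the stability exponent

**Theorem 6.1** (Characterization) *A real number $\lambda$ equals $\Lambda(B,K)$ for some rational pair with $\nu=\sigma=1$ if and only if $\lambda\in[0,1]$ and $\lambda$ is upper semicomputable. For $\lambda<1$, the pair can be chosen so that $B$ is a zero-one matrix and (10) holds.*

*Proof* Necessity follows from (6), (7) and Proposition 3.2. For $\lambda=1$, take $B=K=(1)$, which gives $R(T)=e^T-1$. For $\lambda=0$, apply Proposition 5.1 to a halting program.

Let $0<\lambda<1$ be upper semicomputable. Choose $k$ with $2M\delta<\lambda\le1-4\delta$, and write $\lambda_\alpha(\theta)=\log16/L(\theta)$. By (8), this function is computable and continuous in $(\alpha,\theta)$. It is strictly increasing in $\theta$, and $\lambda_\alpha(0)=\alpha$.

We can therefore choose a rational $\alpha\in[2M\delta,\lambda]$ with $\lambda_\alpha(1)>\lambda$. There is then a unique $\theta^*\in[0,1)$ with $\lambda_\alpha(\theta^*)=\lambda$.

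Since $\lambda$ is upper semicomputable, a nonhalting program $\Pi$ can enumerate the rationals $\theta\in[0,1]$ for which $\lambda_\alpha(\theta)>\lambda$. For this program, $\theta_\Pi=\theta^*$. Proposition 5.1 gives $\Lambda(B,K)=\lambda$. □

In particular, a single rational pair can have a noncomputable stability exponent, such as $1-\sum2^{-n}$, where the sum runs over the indices $n\ge1$ of halting programs.

**Theorem 6.2** (Polynomial or nearly maximal growth) *For every $\epsilon\in(0,1)$ there are a zero-one matrix $B$, an integer $k$, and an algorithm assigning a nonnegative rational matrix $K_\Pi$ to each program $\Pi$, such that $\nu=\sigma=1$, (10) holds, and:*

(i) *if $\Pi$ halts, then $E(T)$ and $Z(T)$ are $O(T^{2k+2})$, with constants depending on $\Pi$;*

(ii) *if $\Pi$ does not halt, then $\Lambda(B,K_\Pi)\ge(1-\epsilon)\nu/\sigma$.*

*Consequently, no algorithm distinguishes these two kinds of growth from the matrices.*

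*Proof* Choose $k$ so large that $\alpha=1-4\delta\ge\max\{1-\epsilon,2M\delta\}$. The matrix $B$ of Section 5 depends only on $k$, and $K$ is computable from $\Pi$. Since $\log16/L(\theta_\Pi)\ge\alpha$, both cases follow from Proposition 5.1. Distinguishing them would decide the halting problem. □

**Corollary 6.1** *Suppose that an algorithm returns a rational upper bound for $\Lambda(B,K)$ on every rational pair satisfying the assumptions of Section 2. Then, for every $\epsilon\in(0,1)$, its output is at least $(1-\epsilon)\nu/\sigma$ on some pair for which $E(T)$ and $Z(T)$ grow at most polynomially.*

*Proof* We may assume that $\epsilon$ is rational. If the assertion failed, the output on $(B,K_\Pi)$ would be less than $1-\epsilon$ exactly when $\Pi$ halts. □

**Remark 6.1** For the pairs of Section 5, the normalization $|\beta^*\mathbf h|\le1$ may be replaced by $|\mathbf h|\le1$ and $f_0\le1$. Indeed, (10) then gives $\beta^*\le1+qT$. The upper bounds of Proposition 3.1 grow by at most a factor $O(1+T)$, and the lower bounds are unchanged. We make no claim about the best exponent when $\mathbf h$ is allowed to be arbitrarily large.
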